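# On the optimal rate of convergence for uncertainty propagation with unknown independent inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outcome $Y=m(X)$ of an experiment depends on $d$ independent inputs, whose distributions have to be learned from $n$ observations. We assume only that the inputs have bounded densities on a compact interval, and ask how well the density of $Y$ can be estimated in $L_1$. For $d\ge3$ we determine the minimax rate, up to constant factors, for every real analytic model $m$. If $m$ is locally a function of a sum of univariate functions, no estimate is uniformly consistent. For every other model the rate is that of an oracle which knows all input distributions but one. Generically this rate is $n^{-1/2}$, although the input densities themselves cannot be estimated at any rate. For $d=2$ the same holds up to a factor $\sqrt{\log n}$. If the input densities are also bounded away from zero, the rate can be attained from experimental data without knowledge of $m$.

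## 1 Introduction

An experiment with a technical system is described by a $d$-dimensional random input $X$ and a real outcome $Y$. We want to estimate the density $g$ of $Y$. An estimate $\hat g$ is judged by its $L_1$ error $\|\hat g-g\|_1$, which controls the errors of all estimated probabilities at once. Following Kersting and Kohler (2020), we consider two data models.

1. A perfect simulation model $m$ is available, so that $Y=m(X)$, and we observe independent copies $X_1,\dots,X_n$ of $X$.
2. We have $Y=m^*(X)$ for an unknown function $m^*$, of which at best an imperfect simulation model is available, and we observe independent copies of $(X,Y)$.

Kersting and Kohler estimate the density $f$ of $X$ and propagate the estimate through a surrogate model. Their error bound contains the term $\mathbf E\|\hat f-f\|_1$. It gives the rate $n^{-1/2}$ when $f$ can be estimated at that rate, as in a correctly specified normal model. The parametric assumption which one wanted to avoid for $Y$ is thus made for $X$ instead.

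In this article we ask what can be achieved without any model for the individual inputs. We assume that they are independent and that each has a density on $[0,1]$ bounded by a constant $B>1$. No smoothness of $f$ or $g$ is assumed. Let $\mathcal F_B$ be the class of these product densities, and let

$$R_n(m)=\inf_{\hat g}\ \sup_{f\in\mathcal F_B}\mathbf E\|\hat g-g\|_1$$

be the minimax risk in the first data model. No estimate of $f$ is uniformly $L_1$ consistent on $\mathcal F_B$, so a bound containing $\mathbf E\|\hat f-f\|_1$ cannot show that $R_n(m)\to0$.

Our main result, Theorem 2, determines the order of $R_n(m)$ for all analytic models with at least three inputs. For example:

| $m(x)$ | order of $R_n(m)$ |
|---|---|
| $x_1+x_2+x_3$ or $x_1x_2x_3$ | $1$ |
| $x_1x_2+x_3$ | $n^{-1/2}$ |
| $x_1+x_1^2(x_2+x_3)$ | $n^{-1/2}\log n$ |
| $x_1+x_1^q(x_2+x_3)$, $q\ge3$ | $n^{-1/q}$ |

The risk fails to tend to zero exactly when $m$ is locally of the form $\phi(a_1(x_1)+\dots+a_d(x_d))$. Otherwise it has the order of an explicit quantity $\rho_n(m)$. Corollary 1 characterizes the models with the parametric rate and shows that they are generic. Theorem 3 and Corollary 2 carry the result over to the second data model.

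The constants depend on $m$, $B$ and $d$, and we make no claim about computational cost. For $d=2$ our upper and lower bounds can differ by a factor $\sqrt{\log n}$, and we do not close this gap.

### 1.1 Discussion of related results

Density estimates based on surrogate models were analyzed by Devroye, Felber and Kohler (2013), Bott, Felber and Kohler (2015) and Kohler and Krzyżak (2021). Kersting and Kohler (2020) treat estimated input distributions together with imperfect models. They allow dependent and unbounded inputs, so our assumptions do not contain theirs.

Frees (1994) discovered that the density of a function of several independent observations can be estimated at the rate $n^{-1/2}$. His estimate applies a kernel to all recombinations of the data. Schick and Wefelmeyer (2004) and Giné and Mason (2007) proved functional limit theorems for such local $U$-statistics, and Schick and Wefelmeyer (2009) found slower rates for some singular models. This is the closest statistical work. It uses regularity assumptions on the densities involved, in particular to remove the bias. Section 5 gives polynomial models for which $R_n(m)$ has order $n^{-1/2}$, while the exponent attainable by the local $U$-statistic is arbitrarily small.

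The quantity $\rho_n(m)$ is essentially the error of a conditional Monte Carlo density estimate, cf. L'Ecuyer, Puchhammer and Ben Abdellah (2022). Our estimates of the inputs are minimum distance estimates in the spirit of Yatracos (1985). We analyze them by the noncommutative Khintchine inequality, after a change of density of the kind used in Grothendieck factorization.

The exceptional form $\phi(\sum a_j(x_j))$ is known from the theorem of Elekes and Rónyai (2000); see Pham (2026) for analytic versions concerning Hausdorff dimension. For $d=2$, the smoothing effect of the other functions is due to Joly, Métivier and Rauch (1995) in qualitative form and to Christ (2020) in quantitative form. Lemma 3 below is a variant of these results. Its proof for $d=2$ uses the Cauchy–Schwarz argument which Tao (2015) applied over finite fields. Lemma 2 is a classical separability criterion, cf. Leontief (1947).

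### 1.2 Notation

Throughout, $d\ge2$, $n\ge2$ and $Q=[0,1]^d$. Lebesgue measure is denoted by $\lambda$, and densities are identified with measures. The components of $X_i$ are $X_i^{(j)}$, and $\mu_j$ is the empirical measure of $X_1^{(j)},\dots,X_n^{(j)}$. When a coordinate $j$ is singled out, we write $x=(t,v)$ with $t=x_j$.

The letters $c,c',c_1,\dots$ denote positive constants depending only on the model, $B$ and $d$. The values of $c$ and $c'$ may change from line to line.

A *weight* is a Borel function $w:Q\to[0,1]$. For $h>0$, let $C_h(y)$ be the cell $[lh,(l+1)h)$, $l\in\mathbb Z$, which contains $y$, and let $\Pi_h$ average a function over these cells. For a finite signed measure $\nu$ on $Q$, define the weighted histogram

$$T_{h,w}[\nu](y)=\frac1h\int w(x)\,1\{m(x)\in C_h(y)\}\,\nu(dx).$$

Let $g^w$ be the density of the image of $wf$ under $m$. Then $T_{h,w}[f]=\Pi_hg^w$.

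### 1.3 Outline

Section 2 contains a bound for minimum distance estimates of the inputs. Sections 3 and 4 treat the two data models. Examples are given in Section 5 and the proofs in Section 6.

## 2 A general result

Our only assumption on the inputs is the following.

**(A1)** $X$ has a density $f=f_1\otimes\dots\otimes f_d$, where each $f_j$ is a density on $[0,1]$ bounded by $B$.

In this section $m$ is bounded and measurable. We suppose that for each $j$ the image of Lebesgue measure on $Q$ under $x\mapsto(x_j,m(x))$ has a density $k_j$. Thus $k_j(t,\cdot)$ is the density of the outcome when input $j$ is fixed at $t$ and the others are uniform. It depends on $m$ alone. Let $k_j^w\le k_j$ be the density of the image of $w\,dx$, and put

$$s_j(w)=\int\Big(\int_0^1k_j^w(t,y)^2\,dt\Big)^{1/2}dy,\qquad s_j=s_j(1)\ge1 .$$

We measure an error in input $j$ only by its possible effect on the outcome. For a finite signed measure $\mu$ on $[0,1]$, let

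$$\|\mu\|_{j,w}=\sup_{|a|\le1}\big\|T_{h,w}[\mu(dt)\,a(v)\,dv]\big\|_1 ,$$

where $a$ ranges over measurable functions of the other coordinates. Let $\hat f_j$ be a density bounded by $B$ such that

$$\|\hat f_j-\mu_j\|_{j,w}\le\inf_\varphi\|\varphi-\mu_j\|_{j,w}+\frac1n, \tag{1}$$

the infimum being over all densities bounded by $B$. A measurable choice can be made from a countable $L_1$-dense set of such densities.

**Theorem 1.** *Assume (A1), and let $N$ be the number of cells of width $h$ which meet $m(Q)$. Then*

$$\mathbf E\|\hat f_j-f_j\|_{j,w}\le8\Big(s_j(w)+\sqrt{s_j(w)}\Big)\sqrt{\frac{B\log((n+1)N)}n}+\frac1n .$$

*In particular, for $w=1$ the estimate $\hat g=T_{h,1}[\hat f_1\otimes\dots\otimes\hat f_d]$ satisfies*

$$\mathbf E\|\hat g-g\|_1\le\|\Pi_hg-g\|_1+17B^d\sum_{j=1}^ds_j\sqrt{\frac{\log((n+1)N)}n}.$$

**Remark 1.** The bandwidth enters the stochastic term only through a logarithm. If the $s_j$ are finite, Hölder smoothness of $g$ of any positive order therefore gives the rate $\sqrt{\log n/n}$.

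## 3 The optimal rate in the case of perfect simulation models

We now make the following assumption on the model.

**(A2)** $m$ is real analytic on a connected neighbourhood of $Q$, and none of the derivatives $\partial_jm$ vanishes identically.

The second condition means that irrelevant inputs have been removed. Under (A2) the maps $x\mapsto(x_j,m(x))$ are submersions outside a null set, so $g$ and all $k_j$ exist.

**Definition 1.** The model $m$ is *locally additive* if

$$m(x)=\phi\big(a_1(x_1)+\dots+a_d(x_d)\big)$$

on some box in $Q$ with nonempty interior, where $\phi,a_1,\dots,a_d$ are continuously differentiable with nonvanishing derivatives.

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and set

$$\rho_{n,j}=\frac1n\,\mathbf E\int\Big(\sum_{i=1}^nk_j(U_i,y)^2\Big)^{1/2}dy,\qquad \rho_n(m)=\max_j\rho_{n,j}.$$

The inequalities of Cauchy–Schwarz and Jensen give

$$n^{-1/2}\le\rho_{n,j}\le s_j\,n^{-1/2}. \tag{2}$$

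**Theorem 2.** *Assume (A2), and let $B>1$.*

*a) If $m$ is locally additive, then $\inf_nR_n(m)>0$.*

*b) If $m$ is not locally additive and $d\ge3$, then for all $n\ge2$*

$$c_1\,\rho_n(m)\le R_n(m)\le c_2\,\rho_n(m).$$

*c) If $m$ is not locally additive and $d=2$, then for all $n\ge2$*

$$c_1\,\rho_n(m)\le R_n(m)\le c_2\Big(\rho_n(m)+\sqrt{\frac{\log n}n}\Big).$$

*In b) and c), $\rho_n(m)$ tends to zero at a polynomial rate. All lower bounds remain valid if the input densities are restricted to $1/B\le f_j\le B$.*

**Remark 2.** The lower bounds in b) and c) are proved with all inputs but one known. So for $d\ge3$, outside the locally additive case, ignorance of all $d$ input distributions costs only a constant factor more than ignorance of the worst single one.

The estimate which attains the upper bounds is constructed as follows, from $2n$ observations.

Let $d\ge3$. By Lemma 2 below we may number the inputs so that

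$$\Gamma=\partial_1\partial_2m\cdot\partial_3m-\partial_1\partial_3m\cdot\partial_2m\not\equiv0 . \tag{3}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ which is $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. For $0<\delta\le1$ put

$$w_\delta(x)=\chi\Big(\delta^{-1}\,\Gamma(x)\prod_{l=1}^dx_l(1-x_l)\,\partial_lm(x)\Big). \tag{4}$$

Let $w=w_\delta$ with $\delta=n^{-1/6}$. For $d=2$ let $w=0$.

Let $\Omega_l$ be the set of points of $Q$ at which $\nabla m\ne0$ and $l$ is the first index maximizing $|\partial_lm|$. Put $w^{(l)}=(1-w)1_{\Omega_l}$, and let $h=n^{-1/r}$ with $r$ from Lemma 3. For $j\ne l$, compute $\hat f_{j,l}$ by (1) with the weight $w^{(l)}$, using $X_{n+1},\dots,X_{2n}$ in place of $X_1,\dots,X_n$. The estimate is

$$\hat g=T_{n^{-2},w}[\mu_1\otimes\dots\otimes\mu_d]+\sum_{l=1}^dT_{h,w^{(l)}}\Big[\mu_l\otimes\bigotimes_{j\ne l}\hat f_{j,l}\Big], \tag{5}$$

where each factor is placed in its own coordinate.

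The first term is a local $U$-statistic, used where $m$ is far from degenerate. On the rest of the cube, the most influential input is represented by its empirical measure and the others by minimum distance estimates.

**Corollary 1.** *Let $d\ge3$.*

*a) Under (A2), $R_n(m)=O(n^{-1/2})$ if and only if $m$ is not locally additive and $s_1,\dots,s_d$ are finite.*

*b) Under (A2), $s_j$ is finite whenever*

$$\int_Q\frac{dx}{\max_{l\ne j}|\partial_lm(x)|}<\infty . \tag{6}$$

*This holds for every $j$ if at each point of $Q$ at least two partial derivatives are nonzero.*

*c) Let $m_0$ be analytic near $Q$ and not a sum of univariate functions. For almost every $b\in\mathbb R^d$, the model $m(x)=m_0(x)+b^Tx$ has minimax risk of exact order $n^{-1/2}$.*

**Remark 3.** Independence is essential. A general bounded joint density can have the form $\varphi\circ m$. Then $g$ is $\varphi$ times a fixed density, and can be arbitrarily rough.

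## 4 The optimal rate in the case of imperfect simulation models

Now let $Y=m^*(X)$ with $m^*$ unknown. Let $\hat m$ be any surrogate model which is independent of $X_1,\dots,X_n$. An example is an imperfect simulation model corrected by a fit to its residuals on a separate part of the data. To avoid questions of measurability, we let $\hat m$ take values in a countable set of bounded measurable functions.

Put $K_h=(2h)^{-1}1_{[-h,h]}$ and

$$\theta_{\hat m}(f)(y)=\int K_h(y-\hat m(x))f(x)\,dx .$$

Given $\hat m$, this is a known functional of $f$. Let $\tilde g$ be an estimate of it, based on $X_1,\dots,X_n$, whose maximal $L_1$ risk over $\mathcal F_B$ is within $1/n$ of the minimax risk. This definition does not involve $m^*$.

**Theorem 3.** *Assume (A1), and let $m^*$ satisfy (A2). Then*

$$\mathbf E\|\tilde g-g\|_1\le R_n(m^*)+\frac1n+\|K_h*g-g\|_1+2\,\mathbf E\min\Big\{2,\frac{B^d}h\int_Q|\hat m-m^*|\,dx\Big\}.$$

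*If $m^*$ is not locally additive and $h\le1$, the third term is at most $ch^r$, where $r>0$ depends only on $m^*$.*

**Remark 4.** The last two terms correspond to the bias and surrogate terms in Theorem 1 of Kersting and Kohler (2020). Their term $\mathbf E\|\hat f-f\|_1$ is replaced by $R_n(m^*)$, which cannot be avoided even if $m^*$ is known.

For an analytic system, the experiments alone make the surrogate term negligible.

**Corollary 2.** *There is an estimate based on $(X_1,Y_1),\dots,(X_{2n},Y_{2n})$, depending only on $B$ and $d$, with the following property. If $m^*$ satisfies (A2) and is not locally additive, the estimate satisfies the upper bound of Theorem 2 for $m^*$, with a different constant, uniformly over product densities with $1/B\le f_j\le B$.*

For $d\ge3$, a simulation model can therefore improve the constant in this setting, but not the order of the risk.

## 5 Examples

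If (3) holds for some numbering of the inputs, then $m$ is not locally additive. Indeed, for a locally additive model $\partial_2m/\partial_3m$ does not depend on $x_1$ on some box, and analyticity forces $\Gamma\equiv0$.

**Example 1.** The models $x_1+x_2+x_3$ and $x_1x_2x_3$ are locally additive. The model $x_1x_2+x_3$ has $\Gamma=1$ and satisfies (6) for each $j$, so its minimax rate is $n^{-1/2}$.

**Example 2.** Let $m(x)=x_1+x_1^q(x_2+x_3)$ with $q\in\mathbb N$. The ratio $\partial_1m/\partial_2m$ depends on $x_3$, so $m$ is not locally additive. Since $\partial_1m\ge1$, the densities $k_2$ and $k_3$ are bounded. Moreover,

$$k_1(t,y)=t^{-q}\Lambda\big((y-t)/t^q\big),$$

where $\Lambda$ is the triangular density on $[0,2]$.

For $y\ge1$ this function is bounded. For $0<y<1$, it is at most $cy^{-q}$ and vanishes outside a $t$-interval of length $2y^q$. It is at least $y^{-q}/2$ on an interval of length $c'y^q$. The square root of a binomial variable with mean $u$ has expectation of order $\min\{u,\sqrt u\}$. Hence $R_n(m)$ has the order of

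$$\int_0^1\min\{1,(ny^q)^{-1/2}\}\,dy .$$

This gives the last two rows of the table in Section 1.

**Example 3.** Let $m(x)=x_1+x_2+x_3+(x_1-x_2)^q/(2q)$ with $q\ge2$ even. All partial derivatives are at least $1/2$ and $\Gamma\not\equiv0$, so the minimax rate is $n^{-1/2}$. Consider the kernel estimate based on all $n^3$ recombinations of the inputs, with a fixed compactly supported kernel $K$ and any deterministic bandwidth $h$. Its maximal risk is at least a constant times $n^{-3/q}$.

To see this, take $f_j(t)=1+\beta\cos(2\pi kt)$ with $\beta=1-1/B$. Expanding the product and integrating the nonstationary terms by parts gives

$$\mathbf Ee^{2\pi ikY}=(\beta/2)^3\int_{-1}^1(1-|u|)\,e^{i\pi ku^q/q}\,du+O(1/k).$$

For large $k$ this has modulus of order $k^{-1/q}$. Choose $k$ to be a large multiple of $1/\min\{h,1\}$, so that the Fourier transform of $K$ has modulus at most $1/2$ at $2\pi kh$. The $L_1$ bias is then at least a constant times $\min\{h,1\}^{1/q}$.

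On the other hand, the support of the estimate has measure $O(n^3h)$ and $g$ is bounded. So the error is at least $1/2$ when $h$ is below a small multiple of $n^{-3}$.

## 6 Proofs

### 6.1 Proof of Theorem 1

Let $\epsilon_1,\dots,\epsilon_n$ be independent random signs. We use Theorem 4.1.1 of Tropp (2015): fixed $d_1\times d_2$ matrices $A_i$ satisfy, in operator norm,

$$\mathbf E\Big\|\sum_i\epsilon_iA_i\Big\|\le\sqrt{2\sigma^2\log(d_1+d_2)},\qquad \sigma^2=\max\Big\{\Big\|\sum_iA_i^*A_i\Big\|,\Big\|\sum_iA_iA_i^*\Big\|\Big\}. \tag{7}$$

**Lemma 1.** *For $i=1,\dots,n$, let $\ell_i:[0,1]^{d-1}\to\{1,\dots,N\}$ and $w_i:[0,1]^{d-1}\to[0,1]$ be measurable. Put*

$$p_{il}=\int_{\{\ell_i=l\}}w_i\,dv,\qquad S=\sum_l\Big(\sum_ip_{il}^2\Big)^{1/2}.$$

*Then*

$$\mathbf E\sup_{|a|\le1}\sum_l\Big|\sum_i\epsilon_i\int_{\{\ell_i=l\}}w_i\,a\,dv\Big|\le2\sqrt{S(S+\sqrt n)\log((n+1)N)}.$$

**Proof.** We may assume $S>0$ and discard the indices $l$ for which all $p_{il}$ vanish. Set

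$$\pi_l=\frac1S\Big(\sum_ip_{il}^2\Big)^{1/2},\qquad D(v)=1+\frac1{S^2}\sum_{i,l}\frac{p_{il}}{\pi_l}\,w_i(v)\,1\{\ell_i(v)=l\}.$$

Then $\sum_l\pi_l=1$ and $\int D\,dv=2$. Define operators from $L_2([0,1]^{d-1})$ to Euclidean space by

$$(A_ib)_l=\pi_l^{-1/2}\int_{\{\ell_i=l\}}w_i\,D^{-1/2}\,b\,dv .$$

If $|a|\le1$, then $b=D^{1/2}a$ has norm at most $\sqrt2$. The sum in the lemma equals $\sum_l\pi_l^{1/2}|(\sum_i\epsilon_iA_ib)_l|$, which is at most $\sqrt2\,\|\sum_i\epsilon_iA_i\|$.

By the Cauchy–Schwarz inequality, every $b\in L_2$ satisfies

$$\sum_i\|A_ib\|^2\le\sum_{i,l}\frac{p_{il}}{\pi_l}\int_{\{\ell_i=l\}}\frac{w_ib^2}D\,dv=S^2\int\frac{D-1}D\,b^2\,dv\le S^2\|b\|^2 .$$

Since $w_i^2/D\le w_i$ and $\sum_ip_{il}\le\sqrt n\,S\pi_l$, every vector $e$ satisfies

$$\sum_i\|A_i^*e\|^2\le\sum_le_l^2\,\frac{\sum_ip_{il}}{\pi_l}\le\sqrt n\,S\,\|e\|^2 .$$

All $A_i$ vanish on the orthogonal complement of one subspace of dimension at most $nN$. The assertion follows from (7). $\square$

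By (1) and symmetrization,

$$\mathbf E\|\hat f_j-f_j\|_{j,w}\le2\,\mathbf E\|\mu_j-f_j\|_{j,w}+\frac1n\le\frac4n\,\mathbf E\Big\|\sum_i\epsilon_i\delta_{X_i^{(j)}}\Big\|_{j,w}+\frac1n .$$

Condition on the data and apply Lemma 1, with $w_i(v)=w(X_i^{(j)},v)$ and with $\ell_i(v)$ the number of the cell containing $m(X_i^{(j)},v)$. The inequalities of Minkowski and Jensen give

$$\mathbf ES\le\mathbf E\int\Big(\sum_ik_j^w(X_i^{(j)},y)^2\Big)^{1/2}dy\le\sqrt{nB}\,s_j(w).$$

Since $\mathbf E\sqrt{S(S+\sqrt n)}\le\mathbf ES+(\sqrt n\,\mathbf ES)^{1/2}$, the first assertion follows.

For densities $\varphi_j$ bounded by $B$, replacing one factor at a time shows that

$$\big\|T_{h,w}[\varphi_1\otimes\dots\otimes\varphi_d-f]\big\|_1\le B^{d-1}\sum_j\|\varphi_j-f_j\|_{j,w}. \tag{8}$$

Together with $s_j\ge1$, this gives the second assertion. $\square$

### 6.2 Auxiliary results for analytic models

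From now on (A2) holds. We use three known facts.

**(F1)** If $\psi\not\equiv0$ is analytic on a connected neighbourhood of a compact box, the set $\{|\psi|\le\delta\}$ in that box has measure at most $C\delta^\alpha$ for some $C,\alpha>0$. This follows from the Weierstrass preparation theorem and compactness.

**(F2)** Near each point $x^0$ we have $\|\nabla m(x)\|\ge c|m(x)-m(x^0)|^\vartheta$ for some $0\le\vartheta<1$. This is Łojasiewicz's gradient inequality, cf. Bierstone and Milman (1988). A finite cover of $Q$ gives a function $\omega(y)=c\sum_i|y-y_i|^{-\vartheta_i}$, integrable over $m(Q)$, such that

$$\frac1{|\partial_lm(x)|}\le\omega(m(x))\qquad(x\in\Omega_l). \tag{9}$$

**(F3)** There is a number $L$ with the following property. Every restriction of $m$ to an axis-parallel segment in $Q$, and every function $k_j(\cdot,y)$ for a suitable version of $k_j$, is monotone on each of at most $L$ open intervals which cover its domain up to finitely many points.

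To justify (F3), recall that the structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal (van den Dries, Macintyre and Marker, 1994). Volumes in globally subanalytic families are definable in it (Comte, Lion and Rolin, 2000). Thus $(t,y)\mapsto\lambda\{x\in Q:x_j\le t,\ m(x)\le y\}$ is definable, and hence $C^2$ outside a closed definable null set. Its mixed derivative, extended by zero, is a definable version of $k_j$. The monotonicity theorem, which is uniform in definable families (van den Dries, 1998), gives (F3).

We record a consequence. Fix all coordinates except $x_l$, and let $E\subseteq\{\partial_lm\ne0\}$ be a Borel set. The image of $1_E\,dx_l$ under $m$ has the density

$$y\mapsto\sum_{x_l:\ x\in E,\ m(x)=y}\frac1{|\partial_lm(x)|}, \tag{10}$$

and for almost every $y$ this sum has at most $L$ terms.

**Lemma 2.** *Suppose that $m$ is not locally additive. If $d\ge3$, then (3) holds after renumbering the inputs. If $d=2$, the Jacobian determinant of*

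$$\Psi(t,t',v,v')=\big(m(t,v),\,m(t',v),\,m(t,v'),\,m(t',v')\big)$$

*does not vanish identically.*

**Proof.** Work on a box on which no $\partial_im$ vanishes. Assuming that the conclusion fails, we shall find functions $a_i$ with nonvanishing derivatives such that

$$\partial_im/\partial_km=a_i'(x_i)/a_k'(x_k)\quad\text{for all }i,k. \tag{11}$$

In the coordinates $u_i=a_i(x_i)$, all partial derivatives of $m$ are then equal and nonzero. So $m$ is a function of $\sum u_i$ with nonvanishing derivative, which is a contradiction.

Let $d\ge3$. If (3) fails for every numbering, then $\ell_{ik}=\log|\partial_im/\partial_km|$ depends only on $(x_i,x_k)$. For distinct $i,k,l$ we have $\ell_{ik}=\ell_{il}+\ell_{lk}$, and so $\partial_i\ell_{ik}=\partial_i\ell_{il}$. This derivative is therefore a function $b_i(x_i)$ which does not depend on $k$. Fix $x^0$ in the box. Then (11) holds with

$$a_i'(x_i)=\partial_im(x^0)\exp\int_{x_i^0}^{x_i}b_i(u)\,du.$$

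Let $d=2$, and put $p=\partial_1m/\partial_2m$. Up to a nonvanishing factor, the determinant is $p(t,v)p(t',v')-p(t',v)p(t,v')$. If it vanishes identically, then $p$ is a product of two univariate functions, which is (11). $\square$

**Lemma 3.** *Suppose that $m$ is not locally additive. Let $0<h\le1$, and let $P_h$ be either $\Pi_h$ or convolution with $K_h$. There is an $r\in(0,1/6]$, depending only on $m$, such that under (A1)*

$$\|g-P_hg\|_1\le c\,h^r. \tag{12}$$

*If $d\ge3$, the weights (4) satisfy*

$$\|g^{w_\delta}-P_hg^{w_\delta}\|_1\le c\,h^{1/3}/\delta. \tag{13}$$

**Proof.** The operator $P_h$ is self-adjoint. For $|H|\le1$ we can write $H-P_hH=G'$, where $G$ is Lipschitz, $|G'|\le2$ and $|G|\le2h$. By duality it suffices to bound $\int G'(m)\,wf\,dx$ for such $G$, with $w=1$ or $w=w_\delta$. Since $m(X)$ has a density, mollification allows us to assume that $G$ is smooth.

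*The case $d\ge3$.* The weight $w=w_\delta$ is smooth, has compact support in the interior of $Q$, and satisfies $\|\nabla w\|\le c/\delta$. On its support, $|\Gamma|$ and all $|\partial_lm|$ are at least $c\delta$.

Write $x=(t,v)$ with $t=x_1$. Divide $[0,1]$ into at most $c/\delta$ intervals $I$ of length at most $c'\delta$, where $c'$ is small. By the Cauchy–Schwarz inequality in $v$, the contribution of $t\in I$ is at most $B^d(\int_I\int_I|C(t,t')|\,dt\,dt')^{1/2}$, where

$$C(t,t')=\int w(t,v)\,w(t',v)\,G'(m(t,v))\,G'(m(t',v))\,dv .$$

The vector field $V=\partial_3m(t',v)\,\partial_2-\partial_2m(t',v)\,\partial_3$ is divergence free and annihilates $m(t',\cdot)$. Furthermore,

$$V\,m(t,\cdot)=(t-t')\,J(t,t',\cdot),$$

where $J$ is smooth and $J(t',t',v)=\Gamma(t',v)$. If $c'$ is small enough, then $|J|\ge c\delta$ for $t,t'\in I$ and $v$ in the support of $w(t',\cdot)$.

Substitute $G'(m(t,\cdot))=V[G(m(t,\cdot))]/((t-t')J)$ and integrate by parts. This gives

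$$|C(t,t')|\le\frac{4h}{|t-t'|}\int\Big|V\Big(\frac{w(t,\cdot)\,w(t',\cdot)}J\Big)\Big|\,dv\le\frac{c\,h}{\delta^2|t-t'|}.$$

Since also $|C|\le4$, we have $|C|\le c\,(h\delta^{-2}/|t-t'|)^{2/3}$. Hence $\int_I\int_I|C|\le c\,h^{2/3}$, and summation over $I$ proves (13).

By (F1), $\int(1-w_\delta)\,dx\le c\,\delta^\alpha$. Taking $\delta=h^{1/6}$ in (13) gives (12).

*The case $d=2$.* Two applications of the Cauchy–Schwarz inequality give

$$\Big|\int G'(m)f\,dx\Big|^4\le B^8\int_{[0,1]^4}\prod_{i=1}^4G'(\Psi_i(z))\,dz .$$

Let $J=\det D\Psi$ and $\eta(z)=\chi(\delta^{-1}J(z)\prod_iz_i(1-z_i))$. By Lemma 2 and (F1), inserting $\eta$ changes the last integral by at most $c\,\delta^\alpha$.

The vector field defined by $V\varphi=\det D(\varphi,\Psi_2,\Psi_3,\Psi_4)$ is divergence free. It annihilates $\Psi_2,\Psi_3,\Psi_4$ and satisfies $V\Psi_1=J$. Integration by parts as above bounds the integral containing $\eta$ by $c\,h\int|V(\eta/J)|\,dz\le c\,h/\delta^2$. The choice $\delta=h^{1/3}$ proves (12). $\square$

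**Lemma 4.** *Assume (A1). Let $w$ be a weight, and let $a$ be a deterministic function with $0\le a\le B^{d-1}$. For every $h>0$,*

$$\mathbf E\big\|T_{h,w}[(\mu_j-f_j)(dt)\,a(v)\,dv]\big\|_1\le2B^d\rho_{n,j}.$$

**Proof.** The function inside the norm is $\Pi_h$ applied to a centred average of $n$ independent functions. These functions are bounded by $B^{d-1}k_j(X_i^{(j)},\cdot)$. Since $\Pi_h$ is an $L_1$ contraction, symmetrization for each $y$ gives the bound

$$\frac{2B^{d-1}}n\int\mathbf E\Big(\sum_ik_j(X_i^{(j)},y)^2\Big)^{1/2}dy .$$

It remains to replace $X_i^{(j)}$ by $U_i$ at the cost of a factor $B$. Up to a numerical constant, $\sqrt s$ equals $\int_0^\infty(1-e^{-us})u^{-3/2}du$. With the same constant, the expectation above equals $\int_0^\infty F(p_u)u^{-3/2}du$, where

$$F(p)=1-(1-p)^n,\qquad p_u=\int\big(1-e^{-uk_j(t,y)^2}\big)f_j(t)\,dt .$$

Let $p_u^0$ be the value of $p_u$ for $f_j=1$. Then $p_u\le Bp_u^0$. As $F$ is increasing and concave with $F(0)=0$, we get $F(p_u)\le BF(p_u/B)\le BF(p_u^0)$. $\square$

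### 6.3 Proof of Theorem 2

**Upper bounds in b) and c).** The sequence $n\rho_n(m)$ is nondecreasing, while $R_n(m)$ is nonincreasing and at most $1$. It therefore suffices to prove the bounds for the estimate (5), which uses $2n$ observations.

*Step 1: the bias.* The sets $\Omega_l$ cover $Q$ up to a null set. Replacing all measures in (5) by $f$ thus gives $\Pi_{n^{-2}}g^w+\Pi_h(g-g^w)$. Its distance from $g$ is at most

$$\|g^w-\Pi_{n^{-2}}g^w\|_1+\|g-\Pi_hg\|_1+\|g^w-\Pi_hg^w\|_1 .$$

Since $h=n^{-1/r}\le n^{-2}$ and $\delta=n^{-1/6}$, Lemma 3 bounds this by $c\,n^{-1/2}$.

*Step 2: the first term of (5).* This term is zero for $d=2$, so let $d\ge3$. Expanding $\mu_j=f_j+(\mu_j-f_j)$ shows that its error is the sum, over nonempty $M\subseteq\{1,\dots,d\}$, of

$$Z_M=T_{n^{-2},w}\Big[\bigotimes_{j\in M}(\mu_j-f_j)\otimes\bigotimes_{j\notin M}f_j\Big].$$

If $|M|=1$, Lemma 4 gives $\mathbf E\|Z_M\|_1\le c\,\rho_n(m)$.

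For $|M|\ge2$, put $\varphi_M(x_M,\cdot)=T_{n^{-2},w}[\delta_{x_M}\otimes\bigotimes_{j\notin M}f_j]$. This function is nonnegative and has integral at most $1$. The value $Z_M(y)$ is an average of $n^{|M|}$ terms, each obtained by centring $\varphi_M(\cdot,y)$ in every variable. These terms are uncorrelated, because all $X_i^{(j)}$ are independent. Centring does not increase the second moment, so

$$\mathbf E\|Z_M\|_2^2\le n^{-|M|}\,\mathbf E\int\varphi_M(X^{(M)},y)^2\,dy\le n^{-|M|}\sup\varphi_M .$$

For $|M|\ge3$ we use $\varphi_M\le n^2$. For $|M|=2$ there is an index $l\notin M$. Since $|\partial_lm|\ge c\delta$ on the support of $w$, formula (10) gives $\varphi_M\le c/\delta\le cn$.

In both cases $\mathbf E\|Z_M\|_2^2\le c/n$. All $Z_M$ are supported in a fixed bounded interval, and so $\mathbf E\|Z_M\|_1\le c\,n^{-1/2}$.

*Step 3: the remaining terms of (5).* Fix $l$. Conditionally on the second half of the data, Lemma 4 allows us to replace $\mu_l$ by $f_l$ at expected cost $c\,\rho_{n,l}$. By (8), the remaining expected error is at most

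$$B^{d-1}\sum_{j\ne l}\mathbf E\|\hat f_{j,l}-f_j\|_{j,w^{(l)}} . \tag{14}$$

Let $j\ne l$. Integrating first over $x_l$ and using (9) and (10), we get $k_j^{w^{(l)}}(t,y)\le L\,\omega(y)$ almost everywhere. Therefore

$$s_j(w^{(l)})\le\int_{m(Q)}\Big(L\,\omega(y)\int k_j^{w^{(l)}}(t,y)\,dt\Big)^{1/2}dy\le\Big(L\int_{m(Q)}\omega\,dy\Big)^{1/2}\Big(\int_Q(1-w)\,dx\Big)^{1/2}.$$

We apply Theorem 1, noting that $\log((n+1)N)\le c\log n$. For $d=2$ the right-hand side above is a constant, and (14) is at most $c\sqrt{\log n/n}$. For $d\ge3$, (F1) bounds the right-hand side by $c\,n^{-\alpha/12}$. Then (14) is at most

$$c\,n^{-\alpha/24}\sqrt{\frac{\log n}n}+\frac cn\le c'\,n^{-1/2}.$$

The three steps and (2) prove the upper bounds.

**Lower bounds in b) and c).** Put $\beta=1-1/B$. All densities used below satisfy $|f_j-1|\le\beta$, and hence $1/B\le f_j\le B$.

*Step 1: $R_n(m)\ge c\,n^{-1/2}$.* The densities with $|f_j-1|\le\beta$ span $L_\infty[0,1]$. If $\int mf\,dx$ had the same value for all their products, multilinearity would show that $m$ is constant. So there are two such products $f$ and $f'$ with different output densities. Changing one factor at a time, we may assume that they differ in a single factor.

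The density $f+\tau(f'-f)$, $0\le\tau\le1$, is again such a product. Its $\chi^2$ divergence from $f$ is at most $4B\tau^2$, and the two output densities have distance $c\tau$. Le Cam's two-point bound, with $\tau$ a small multiple of $n^{-1/2}$, proves the claim.

*Step 2: a random perturbation of input $j$.* Divide $[0,1]$ into $2n$ consecutive intervals $I_i$ of equal length. Put

$$\kappa_i(y)=\int_{I_i}k_j(t,y)\,dt,\qquad g_0=\sum_i\kappa_i,\qquad W=\sum_i\Big(\kappa_i-\frac{g_0}{2n}\Big)^2 .$$

Group the indices uniformly at random into $n$ pairs $(i_p,i_p')$, and draw independent signs $\sigma_p$. Let

$$f_j=1+\beta\sum_p\sigma_p\big(1_{I_{i_p}}-1_{I_{i_p'}}\big),$$

and let the other inputs be uniform. Then $g=g_0+\beta\sum_p\sigma_p(\kappa_{i_p}-\kappa_{i_p'})$.

Call a pair *empty* if its two intervals contain no observation of input $j$. Whatever the pairing and the signs, a pair is empty with probability $(1-1/n)^n\ge1/4$. The likelihood does not involve the signs of empty pairs. Given the pairing, the data and the other signs, these signs are therefore independent and symmetric. By symmetry and Khintchine's inequality, every estimate satisfies

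$$\mathbf E|\hat g(y)-g(y)|\ge\frac\beta{\sqrt2}\,\mathbf E\sqrt{Z(y)},\qquad Z=\sum_{p\text{ empty}}(\kappa_{i_p}-\kappa_{i_p'})^2 .$$

We have $Z\le2W$ and $\mathbf EZ\ge\frac n4\cdot\frac{2W}{2n-1}\ge W/4$. Consequently $\mathbf E\sqrt Z\ge\sqrt W/(4\sqrt2)$. Writing $|\kappa|=(\sum_i\kappa_i^2)^{1/2}$, we obtain

$$R_n(m)\ge\frac\beta8\int\sqrt W\,dy\ge\frac\beta8\Big(\int|\kappa|\,dy-(2n)^{-1/2}\Big). \tag{15}$$

*Step 3: comparison with $\rho_{n,j}$.* Fix $y$. Call $I_i$ *regular* if $1<i<2n$ and $k_j(\cdot,y)$ is monotone on the interior of $I_{i-1}\cup I_i\cup I_{i+1}$. By (F3), at most $3L$ intervals are not regular. On a regular interval, $k_j(\cdot,y)\le2n\max\{\kappa_{i-1},\kappa_{i+1}\}$. Let $E$ be the union of the regular intervals. Then

$$\frac1n\,\mathbf E\Big(\sum_ik_j(U_i,y)^2\Big)^{1/2}\le\int_{E^c}k_j\,dt+\Big(\frac1n\int_Ek_j^2\,dt\Big)^{1/2}\le(\sqrt{3L}+2)\,|\kappa(y)| .$$

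Together with (15), this gives $\rho_{n,j}\le c\,(R_n(m)+n^{-1/2})$. By Step 1, $\rho_{n,j}\le c\,R_n(m)$.

**Polynomial decay.** By (12), the ordinary histogram of $m(X_1),\dots,m(X_n)$ has risk at most $c\,(h^r+(nh)^{-1/2})$. The lower bound just proved now yields $\rho_n(m)\le c\,n^{-r/(2r+1)}$.

**Proof of a).** Shrink the box $J_1\times\dots\times J_d$ of Definition 1 and rescale, so that each $a_j$ maps the compact interval $J_j$ onto $[0,1]$. For $k\in\mathbb N$ put

$$u_{j,k}=1_{J_j}\,|a_j'|\cos(2\pi ka_j),\qquad H_k=1_{\phi([0,d])}\cos(2\pi k\phi^{-1}).$$

Each $u_{j,k}$ has integral zero. Choose $\gamma>0$ with $\gamma|a_j'|\le\beta$ on $J_j$ for all $j$. For $\sigma\in\{-1,1\}^d$, let $g_{\sigma,k}$ be the output density for the input density $\bigotimes_j(1+\gamma\sigma_ju_{j,k})$. Then

$$2^{-d}\sum_\sigma\sigma_1\cdots\sigma_d\int H_k\,g_{\sigma,k}\,dy=\gamma^d\int_{[0,1]^d}\cos\Big(2\pi k\sum_jz_j\Big)\prod_j\cos(2\pi kz_j)\,dz=\Big(\frac\gamma2\Big)^d .$$

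So for each $k$ there is a $\sigma$ such that $g_k=g_{\sigma,k}$ satisfies $|\int H_kg_k|\ge b$, where $b=(\gamma/2)^d$.

Fix $n$ and an estimate $\hat g$, which we may assume to be integrable for every sample. We have

$$\|\hat g-g_k\|_1\ge b-\min\Big\{b,\Big|\int H_k\,\hat g\,dy\Big|\Big\}.$$

By the Riemann–Lebesgue lemma, the minimum tends to zero as $k\to\infty$, for every sample. The joint density of the sample is at most $B^{dn}$ for all $k$. By dominated convergence, the expectation of the minimum under the $k$-th input density also tends to zero. Hence $R_n(m)\ge b$. $\square$

### 6.4 Proof of Corollary 1

a) The law of large numbers and Fatou's lemma give $\liminf_n\sqrt n\,\rho_{n,j}\ge s_j$. The assertion follows from (2) and Theorem 2.

b) Up to a null set, partition $Q$ into sets $E_l$, $l\ne j$, on which $|\partial_lm|=\max_{i\ne j}|\partial_im|>0$. The squared $L_2$ norm of the density (10) for $E=E_l$ is at most $L\int1_{E_l}|\partial_lm|^{-1}dx_l$. Apply Jensen's inequality in the coordinates other than $x_j$ and $x_l$, integrate over $x_j$, and sum over $l$. This bounds $\iint k_j^2$ by a constant times the integral in (6). As $m(Q)$ is bounded, $s_j<\infty$.

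c) The function $1/\|z\|$ is locally integrable on $\mathbb R^{d-1}$, because $d\ge3$. By Fubini's theorem, (6) holds for all $j$ and almost all $b$. Condition (A2) also holds for almost all $b$.

Some mixed derivative of $m_0$, say $\partial_1\partial_2m_0$, is nonzero at a point $x^0$. Then $\Gamma(x^0)$ is a nonconstant affine function of $b$. So $m$ is not locally additive for almost all $b$. Now apply b), (2) and Theorem 2. $\square$

### 6.5 Proof of Theorem 3

Condition on $\hat m$. Since $\|K_h(\cdot-z)-K_h(\cdot-z')\|_1\le|z-z'|/h$, we have

$$\sup_{f\in\mathcal F_B}\|\theta_{\hat m}(f)-\theta_{m^*}(f)\|_1\le\Delta:=\min\Big\{2,\frac{B^d}h\int_Q|\hat m-m^*|\,dx\Big\}.$$

Convolution with $K_h$ is an $L_1$ contraction, so the minimax risk for $\theta_{m^*}(f)=K_h*g$ is at most $R_n(m^*)$. The minimax risk for $\theta_{\hat m}(f)$ is then at most $R_n(m^*)+\Delta$. By the definition of $\tilde g$ and the triangle inequality,

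$$\mathbf E\{\|\tilde g-g\|_1\mid\hat m\}\le R_n(m^*)+\frac1n+2\Delta+\|K_h*g-g\|_1 .$$

Taking expectations proves the first assertion. The second is (12). $\square$

### 6.6 Proof of Corollary 2

Let $k=\lceil(\log n)^2\rceil$. Among the polynomials with rational coefficients and degree at most $k$ in each variable, choose $\hat m$ to minimize $\max_{n<i\le2n}|\hat m(X_i)-Y_i|$ up to $e^{-k}$. Since $m^*$ is analytic near $Q$, there is such a polynomial $P$ with $\sup_Q|P-m^*|\le c\,e^{-c'k}$.

Divide $Q$ into cubes of side $1/(4dk^2)$. The probability that one of them contains none of $X_{n+1},\dots,X_{2n}$ is at most

$$(4dk^2)^d\exp\big(-n\,(4Bdk^2)^{-d}\big)\le c/n .$$

By Markov's inequality for polynomials, each partial derivative of $\hat m-P$ is bounded on $Q$ by $2k^2\sup_Q|\hat m-P|$. If every cube contains an observation, it follows that

$$\sup_Q|\hat m-P|\le2\max_{n<i\le2n}|\hat m(X_i)-P(X_i)|\le c\,e^{-c'k}.$$

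Apply Theorem 3 with $h=\exp(-(\log n)^{3/2})$. All terms other than $R_n(m^*)$ are at most $c/n$, and Theorem 2 completes the proof. $\square$
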